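\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Fid}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{A short proof of the key rate bounds for a bosonic\\
wiretap channel under restricted eavesdropping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan \emph{et al.} bounded the secret key rate of a bosonic channel of
transmissivity $0<\eta<1$ against an eavesdropper who collects a fraction
$0<\kappa\le1$ of the lost light and injects either vacuum or a fixed thermal
state. We give a short proof of their bounds. For pure loss, the upper bound
$\log_2[1+\eta/(\kappa(1-\eta))]$ follows from the overcompleteness of
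coherent states, the triangle inequality and the Cauchy--Schwarz inequality.
The argument covers adaptive protocols with two-way public discussion and
unlimited energy, and it gives a strong converse. It uses no teleportation,
entanglement measure, private state or comparison channel. For thermal noise
we combine it with the environment substitution of Ortolano and Pirandola,
and obtain an upper bound at least as tight as the one that Pan \emph{et al.}
define numerically. The achievable rates follow from the Devetak--Winter
theorem and one two-mode entropy formula.
\end{abstract}

\section{Introduction}

\IEEEPARstart{Q}{uantum} key distribution is normally analyzed against an
eavesdropper, Eve, who receives every photon that Alice sends and Bob misses.
On a free-space link, her telescope may catch only part of that light. Pan
\emph{et al.}~\cite{Pan} modeled this by a channel of transmissivity $\eta$ in
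which Eve collects a fraction $\kappa$ of the loss. Put
$\eta_E=\kappa(1-\eta)$, and let $K$ be the secret key capacity with two-way
public discussion and no energy constraint. For pure loss, their central
result is
\begin{align}
K&\ge\log\frac{\eta}{\eta_E},\label{mainD}\\
K&\ge\log\frac1{\eta_E}-g\Big(\frac{1-\eta}{\eta}\Big)
      +g\Big(\frac{\eta_E}{\eta}\Big),\label{mainR}\\
K&\le\log\Big(1+\frac{\eta}{\eta_E}\Big).\label{mainU}
\end{align}
Logarithms are binary, and $g(x)=(x+1)\log(x+1)-x\log x$. For an Eve who
injects thermal noise, they extended the two lower bounds and evaluated an
upper bound numerically.

The lower bounds are instances of the hashing inequality~\cite{DW}. The hard
part is Eq.~(\ref{mainU}), which Ref.~\cite{Pan} takes from the broadcast
capacity theorem of Takeoka, Seshadreesan and Wilde~\cite{TSW}. That theorem
rests on the bound of Pirandola, Laurenza, Ottaviani and Banchi
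(PLOB)~\cite{PLOB} and on its strong converse~\cite{WTB}, both proved by
teleportation simulation. The simplest earlier proof of the PLOB bound that we
know is due to Ortolano and Pirandola~\cite{OP}. They describe the key by a
private state~\cite{HHHO}, heat the environment until the channel breaks
entanglement, and turn the privacy test into a hypothesis test between the two
environments.

Here we expand the actual channel in coherent states and estimate the
security criterion directly. The results, for $0<\eta<1$ and $0<\kappa\le1$,
are as follows:
\begin{itemize}
\item For pure loss, we prove Eq.~(\ref{mainU}) at every block length, with
an exponential strong converse. The whole proof consists of
Section~\ref{UBs} and the paragraph that proves Theorem~\ref{thm:loss}.
\item We derive the direct and reverse reconciliation rates of
Ref.~\cite{Pan} in one calculation, for every input energy and every level of
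thermal noise.
\item For thermal noise, we prove a family of upper bounds indexed by a
$2\times2$ matrix and give one member in closed form. The infimum of the
family is at most the numerical bound of Ref.~\cite{Pan}, wherever the latter
is defined. This part borrows the substitution of Ref.~\cite{OP}.
\end{itemize}

Sections~\ref{LBs} and~\ref{UBs} set up the tools for the lower and upper
bounds, and Section~\ref{results} applies them. Section~\ref{comp} compares
the proof with earlier ones and records what it owes to them.
Section~\ref{concl} concludes.

\section{Achievable Rates against a Restricted Eve}\label{LBs}

\subsection{Channel and Protocols}

Fix $0<\eta<1$, $0<\kappa\le1$ and $n_e\ge0$, and put
$\eta_F=(1-\kappa)(1-\eta)$. Alice's mode $A'$ meets two beam splitters,
\begin{equation}\label{model}
\begin{aligned}
\hat b&=\sqrt\eta\,\hat a'+\sqrt{1-\eta}\,\hat e',&
\hat w&=\sqrt{1-\eta}\,\hat a'-\sqrt\eta\,\hat e',\\
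\hat e&=\sqrt\kappa\,\hat w-\sqrt{1-\kappa}\,\hat f',&
\hat f&=\sqrt{1-\kappa}\,\hat w+\sqrt\kappa\,\hat f'.
\end{aligned}
\end{equation}
In each use, $F'$ is in the vacuum and $E'R$ is a fresh two-mode squeezed
vacuum (TMSV) with $n_e$ photons per mode. Bob receives $B$, Eve keeps $ER$,
and $F$ is lost. Pure loss is the case $n_e=0$.

A protocol starts from a product state and uses the channel $m$ times. Before,
between and after the uses, Alice and Bob perform finitely many rounds of local
operations and exchange public messages from countable alphabets. Their
Hilbert spaces are separable, and the energy is unconstrained. At the end each
of them outputs a key in $\{1,\dots,d\}$. Let $\rho$ be the joint state of the
two keys and all of Eve's systems, including the transcript. The fidelity of
the protocol is
\begin{equation}\label{fid}
\Fid=\sup_\omega\big\|\sqrt\rho\,\sqrt{\Phi\otimes\omega}\big\|_1^2,
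\qquad \Phi=\frac1d\sum_k|kk\rangle\langle kk|,
\end{equation}
where $\omega$ ranges over states of Eve. The capacity $K$ is the supremum of
$\liminf m^{-1}\log d$ over sequences of protocols with $\Fid\to1$. Requiring
the trace distance to vanish gives the same capacity.

\subsection{Hashing Inequality and Entropies}

We use one coding theorem, due to Devetak and Winter~\cite{DW}. Suppose that
one party holds a classical variable $X$, the other a system $B$, and Eve a
system $E$, in independent copies of a fixed state. Then every key rate below
\begin{equation}\label{hash}
I(X;B)-I(X;E)
\end{equation}
is achievable with public messages from the holder of $X$. The theorem is
stated in Ref.~\cite{DW} for finite alphabets and dimensions.
Appendix~\ref{appB} extends it to the Gaussian states used here.

For $u,v\ge0$, define $G(u,v)=g(N_+)+g(N_-)$, where
\begin{equation}\label{Npm}
2N_\pm+1=\sqrt{(u-v)^2+2(u+v)+1}\pm(u-v).
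\end{equation}
These $N_\pm$ are the nonnegative solution of $N_+(N_-+1)=u$ and
$N_-(N_++1)=v$. In particular, $G(u,0)=G(0,u)=g(u)$.

Consider a two-mode Gaussian state whose only centered, normally ordered
second moments are the photon numbers $n_1,n_2$ and
$c=\langle\hat a_1\hat a_2\rangle$. Its entropy is
\begin{equation}\label{ent}
G\big(n_1(n_2+1)-|c|^2,\;n_2(n_1+1)-|c|^2\big).
\end{equation}
Indeed, two-mode squeezing preserves $n_1-n_2$ and
$(n_1+\frac12)(n_2+\frac12)-|c|^2$, and hence both arguments of $G$. A suitable
squeezing makes $c=0$. The state is then a product of thermal states, for which
Eq.~(\ref{ent}) is immediate.

\section{Upper Bounds against a Restricted Eve}\label{UBs}

Let Alice and Bob keep every system that they would discard, and store the
modes $F$ untouched in Alice's laboratory. This does not change $\rho$. The
protocol now ends in a unit vector $\psi$ of three laboratories
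$\mathsf A,\mathsf B,\mathsf E$, and the keys are read by projective
measurements $\{P_k\}$ on $\mathsf A$ and $\{Q_k\}$ on $\mathsf B$.

Regard a vector as a matrix across the cut $\mathsf{AB}:\mathsf E$. Its trace
norm $\|\cdot\|_1$ is the sum of its Schmidt coefficients. Let $\rho_k$ be
Eve's marginal of $(P_k\otimes Q_k)\psi$. The states in Eq.~(\ref{fid}) are
block diagonal in the keys, so
\begin{align}
\sqrt{d\Fid}&=\sup_\omega\sum_k\Tr\sqrt{\sqrt\omega\,\rho_k\sqrt\omega}
\nonumber\\
&=\sup_\omega\sum_k\big\|(P_k\otimes Q_k\otimes\sqrt\omega)\,\psi\big\|_1.
\label{norm}
\end{align}
The last expression is a seminorm of $\psi$. We can therefore bound it by
expanding $\psi$ in product vectors.

\begin{definition}
A vector has \emph{weight at most $C$} if it equals
\begin{equation}\label{weight}
\int dz\;a_z\otimes b_z\otimes J\delta_z,
\qquad \int dz\,\|a_z\|^2\|b_z\|^2\le1,
\end{equation}
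for some $\sigma$-finite measure $dz$ and some operator
$J:L^2(dz)\to\mathsf E$ with $\|J\|^2\le C$. The notation means that
$1\otimes J$ is applied to the function $z\mapsto a_z\otimes b_z$, viewed as an
element of $\mathsf A\otimes\mathsf B\otimes L^2(dz)$.
\end{definition}

\begin{lemma}\label{lem:key}
If $\psi=\psi'+\phi$ and $\psi'$ has weight at most $C$, then
$\sqrt\Fid\le\sqrt{C/d}+\|\phi\|$.
\end{lemma}

\begin{IEEEproof}
The operator $\sqrt\omega J$ has Hilbert--Schmidt norm at most $\sqrt C$. It
therefore has columns $e_z=\sqrt\omega J\delta_z$ with
$\int dz\,\|e_z\|^2\le C$. By the triangle inequality and two applications of
Cauchy--Schwarz, $\psi'$ contributes to Eq.~(\ref{norm}) at most
\begin{align*}
\int dz\sum_k\|P_ka_z\|\,\|Q_kb_z\|\,\|e_z\|
&\le\int dz\,\|a_z\|\,\|b_z\|\,\|e_z\|\\
&\le\sqrt C.
\end{align*}
Since $\|\sqrt\omega\,T\|_1\le\|T\|_2$ for every matrix $T$, the remainder
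contributes at most $\sum_k\|(P_k\otimes Q_k)\phi\|\le\sqrt d\,\|\phi\|$.
\end{IEEEproof}

\begin{lemma}\label{lem:use}
Suppose that one channel use is an isometry
\begin{equation}\label{form}
V=\int dy\;L_y\otimes v_y\otimes J_1\delta_y,
\end{equation}
where $L_y:A'\to F$ satisfies $\int dy\,L_y^\dagger L_y=1$, the $v_y$ are unit
vectors of $B$, and $J_1$ maps into Eve's output. Then $\psi$ has weight at
most $\|J_1\|^{2m}$.
\end{lemma}

\begin{IEEEproof}
The initial product vector has weight at most $1$. A local operation by Alice
with public outcome $c$ is an isometry
$\sum_cN_c\otimes|c\rangle_{\mathsf B}\otimes|c\rangle_{\mathsf E}$ with
$\sum_cN_c^\dagger N_c=1$, and similarly for Bob. Such an operation and a
channel use change the data $(a_z,b_z,J)$ to
\begin{equation*}
(N_ca_z,\;b_z\otimes|c\rangle,\;J\otimes1),\quad
(L_ya_z,\;b_z\otimes v_y,\;J\otimes J_1),
\end{equation*}
indexed by $(z,c)$ and $(z,y)$ respectively. Neither changes the normalization
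integral in Eq.~(\ref{weight}).
\end{IEEEproof}

\section{Derivation of the Rates and the Upper Bounds}\label{results}

\subsection{Achievable Rates}

Let Alice send one mode of a TMSV $AA'$ with $\mu$ photons per mode. Define
\begin{align*}
\Delta&=1+\eta\mu+(1-\eta)n_e,\\
n_A&=(1-\eta)\mu(1+n_e)/\Delta,\qquad n_R=\eta n_e(1+\mu)/\Delta,\\
H_\mu&=G\big(\eta_E\mu(1+n_e),\;n_e(1-\kappa\eta+\eta_E\mu)\big).
\end{align*}

\begin{theorem}\label{thm:rates}
Heterodyne detection by Alice with direct reconciliation, and by Bob with
reverse reconciliation, achieves every rate below, respectively,
\begin{align}
K_\to(\mu)&=g(\Delta-1)-g((1-\eta)n_e)-H_\mu+H_0,\label{KD}\\
K_\leftarrow(\mu)&=g(\mu)-g(n_A)-H_\mu\nonumber\\
&\quad+G\big(\kappa n_A,(1-\kappa)n_R\big).\label{KR}
\end{align}
With $n_*=(1-\eta)(1+n_e)/\eta$, the limits as $\mu\to\infty$ are
\begin{align}
K_\to(\infty)&=\log\frac\eta{\eta_E}-g(n_e)-g((1-\eta)n_e)\nonumber\\
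&\quad+g((1-\kappa\eta)n_e),\label{KDlim}\\
K_\leftarrow(\infty)&=\log\frac1{\eta_E}-g(n_e)-g(n_*)\nonumber\\
&\quad+G\big(\kappa n_*,(1-\kappa)n_e\big).\label{KRlim}
\end{align}
For $n_e=0$ these give Eqs.~(\ref{mainD}) and~(\ref{mainR}).
\end{theorem}

\begin{IEEEproof}
The modes $A$ and $B$ are thermal, with entropies $g(\mu)$ and $g(\Delta-1)$.
By Eq.~(\ref{model}), the modes $E$ and $R$ have photon numbers
$\eta_E\mu+\kappa\eta n_e$ and $n_e$, and $|c|^2=\kappa\eta n_e(n_e+1)$.
Equation~(\ref{ent}) gives $H(ER)=H_\mu$.

Alice's measurement leaves $A'$ in a coherent state. The conditional state of
$BER$ is thus a displaced copy of its state at $\mu=0$, and Eq.~(\ref{hash})
becomes Eq.~(\ref{KD}).

For Bob's measurement, put $s=\mu/(1+\mu)$ and $t=n_e/(1+n_e)$. After the first
beam splitter the state is proportional to
\begin{multline*}
\exp\big[\sqrt s\,\hat a^\dagger(\sqrt\eta\,\hat b^\dagger
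+\sqrt{1-\eta}\,\hat w^\dagger)\\
+\sqrt t\,\hat r^\dagger(\sqrt{1-\eta}\,\hat b^\dagger
-\sqrt\eta\,\hat w^\dagger)\big]|0\rangle.
\end{multline*}
The outcome $y$ replaces $\hat b^\dagger$ by $\bar y$, and the resulting linear
terms only displace the state. What remains is
\begin{equation*}
\exp\big[\hat w^\dagger\big(\sqrt{s(1-\eta)}\,\hat a^\dagger
-\sqrt{t\eta}\,\hat r^\dagger\big)\big]|0\rangle,
\end{equation*}
a TMSV between $W$ and one combination of $A$ and $R$. Since
$1-s(1-\eta)-t\eta=\Delta/[(1+\mu)(1+n_e)]$, the modes $A$, $R$, $W$ have
$n_A$, $n_R$, $n_A+n_R$ photons, and
$|\langle\hat w\hat r\rangle|^2=n_R(n_A+n_R+1)$. Passing from $W$ to $E$
multiplies the last two quantities by $\kappa$. Hence $H(A|Y)=g(n_A)$, and
Eq.~(\ref{ent}) gives $H(ER|Y)=G(\kappa n_A,(1-\kappa)n_R)$. So
$I(Y;A)-I(Y;ER)$ equals Eq.~(\ref{KR}).

As $\mu\to\infty$, we have $n_A\to n_*$ and $n_R\to n_e$. For the arguments of
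$H_\mu$, we have $N_+-N_-=\eta_E\mu+O(1)$ and
$N_-(N_++1)=n_e\eta_E\mu+O(1)$. Thus $N_-$ stays bounded,
$N_+=\eta_E\mu+O(1)$, and $N_-\to n_e$. The limits follow from
$g(x)=\log(ex)+o(1)$.
\end{IEEEproof}

Equations~(\ref{KD})--(\ref{KRlim}) are Eqs.~(47), (52), (49) and~(54) of
Ref.~\cite{Pan}, with the symplectic eigenvalues made
explicit.\footnote{In the notation of Eqs.~(57)--(63) of Ref.~\cite{Pan}, the
two eigenvalues $2N_\pm+1$ in Eq.~(\ref{KRlim}) expand to
$\sqrt{A-B+C\pm D}/\eta$. Equations~(55) and~(56) there are printed without the
square root, which would make one eigenvalue equal to $\eta<1$ at $n_e=0$.}

For pure loss, infinite energy is optimal whenever the rate is positive. To
see this, put $h(x)=xg'(x)$, so that
$h'(x)=(\ln2)^{-1}\int_0^1r(x+r)^{-2}dr>0$. Then
$\mu K_\to'(\mu)=h(\eta\mu)-h(\eta_E\mu)\ge0$ if $\eta\ge\eta_E$. Also
\begin{equation*}
\mu K_\leftarrow'(\mu)=\int_{\eta_E\mu}^{\mu}\!h'(x)\,dx
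-\int_{\eta_E\mu}^{(1-\eta)\mu}\frac{h'(x/\Delta)}{\Delta^2}\,dx\ge0,
\end{equation*}
because $h'(x/\Delta)\le\Delta^2h'(x)$ for $\Delta\ge1$.

\subsection{Upper Bounds}

\subsubsection{Pure Loss Channel}
Put $\lambda=\eta/(\eta+\eta_E)$.

\begin{theorem}\label{thm:loss}
For $n_e=0$, every protocol with $m$ channel uses satisfies
\begin{equation}\label{finite}
d\,\Fid\le(1+\eta/\eta_E)^m.
\end{equation}
Hence Eq.~(\ref{mainU}) holds, and $\Fid$ decays exponentially at every higher
rate.
\end{theorem}

\begin{IEEEproof}
On coherent states the channel acts as
$V|\alpha\rangle=|\sqrt{\eta_F}\alpha\rangle_F|\sqrt\eta\alpha\rangle_B
|\sqrt{\eta_E}\alpha\rangle_E$. So $V=V_2V_1$, where the beam splitter $V_1$
splits off $F$, and $V_2|z\rangle=|\sqrt\lambda z\rangle_B
|\sqrt{1-\lambda}\,z\rangle_E$ divides the remaining mode. Insert
$\int\frac{d^2z}\pi|z\rangle\langle z|=1$ on that mode:
\begin{equation}\label{expand}
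V=\int\frac{d^2z}\pi\;\langle z|V_1\otimes|\sqrt\lambda z\rangle_B
\otimes|\sqrt{1-\lambda}\,z\rangle_E.
\end{equation}
This is Eq.~(\ref{form}) with $L_z=\langle z|V_1$ and
$J_1\delta_z=|\sqrt{1-\lambda}\,z\rangle$. Rescaling $z$ in the same identity
gives
\begin{equation*}
J_1J_1^\dagger=\int\frac{d^2z}\pi\,
|\sqrt{1-\lambda}\,z\rangle\langle\sqrt{1-\lambda}\,z|
=\frac1{1-\lambda}=1+\frac\eta{\eta_E}.
\end{equation*}
Now apply Lemma~\ref{lem:use}, and then Lemma~\ref{lem:key} with $\phi=0$.
\end{IEEEproof}

This completes the proof of Eqs.~(\ref{mainD})--(\ref{mainU}). At $\kappa=1$,
Eqs.~(\ref{mainR}) and~(\ref{mainU}) meet at the PLOB capacity $-\log(1-\eta)$.

\subsubsection{Thermal Noise Channel}
By Eq.~(\ref{model}), $(\hat b,\hat f)^T=\bx\,\hat a'+S(\hat e',\hat f')^T$,
where
\begin{equation*}
\bx=\begin{pmatrix}\sqrt\eta\\ \sqrt{\eta_F}\end{pmatrix},\qquad
S=\begin{pmatrix}\sqrt{1-\eta}&0\\-\sqrt{\eta(1-\kappa)}&\sqrt\kappa
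\end{pmatrix}.
\end{equation*}
For a real $2\times2$ matrix $M\ge0$, let $\gamma_M$ be the coherent state
$|M^{1/2}\zeta\rangle$ averaged over $\zeta\in\mathbb C^2$ with density
$\pi^{-2}e^{-|\zeta|^2}$. It is a product of thermal states in the eigenmodes
of $M$. The relative entropy of two such states is therefore
\begin{multline}\label{relent}
D(\gamma_{M'}\|\gamma_M)=\log\det(I+M)\\
+\Tr[M'\log(I+M^{-1})]-H(\gamma_{M'}).
\end{multline}
For singular $M$, the trace is taken in its eigenbasis with $0\cdot\infty=0$.
The actual state of $E'F'$ is $\gamma_{M_0}$ with $M_0=\diag(n_e,0)$. Put
$U(M)=D(\gamma_{M_0}\|\gamma_M)$, and call $M$ \emph{admissible} if
\begin{equation}\label{adm}
SMS^T+\diag(0,1)\ge\bx\bx^T.
\end{equation}

\begin{theorem}\label{thm:thermal}
For every admissible $M$, we have $K\le U(M)$, and $\Fid\to0$ at every higher
rate. In particular, with $\bar n=\kappa n_e/(\eta+\eta_E)$,
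\begin{equation}\label{closed}
K\le-\log(1-\lambda)-\bar n\log\lambda+g(n_e-\bar n)-g(n_e).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Assume $U=U(M)<\infty$. Suppose first that $E'F'$ is in the state $\gamma_M$,
purified by a two-mode system $R$ that Eve holds. Equation~(\ref{adm}) says
that $TT^T\ge\bx\bx^T$, where $T$ is $SM^{1/2}$ with the column $(0,1)^T$
appended. Applying the pseudoinverse of $T$ to $\bx$ gives $q\in\mathbb R^2$
and $q_3\in\mathbb R$ with
\begin{equation*}
\bx=SM^{1/2}q+(0,q_3)^T,\qquad|q|^2+q_3^2\le1.
\end{equation*}

Consider the following device. It splits $A'$ into four modes, the first three
with amplitude factors $q_1,q_2,q_3$. It calls the third mode $F$ and
heterodynes the others. It then takes a vacuum mode $B$ and displaces $BF$ by
$SM^{1/2}z$, where $z\in\mathbb C^2$ lists the first two outcomes. On input
$|\alpha\rangle$ we have $z=q\alpha+\zeta$, so the output is coherent with
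amplitudes $\bx\alpha+SM^{1/2}\zeta$. The beam splitters with environment
$\gamma_M$ give the same output. A channel is determined by its action on
coherent states, so these two channels $A'\to BF$ are equal.

Recording the heterodyne outcomes dilates the device to an isometry of the
form~(\ref{form}) with $J_1=1$. Two Stinespring dilations of one channel differ
by a partial isometry on the environment. The beam splitters with environment
$\gamma_M$ thus have the form~(\ref{form}) with $\|J_1\|\le1$. By
Lemma~\ref{lem:use}, they produce a final vector of weight at most $1$.

We now return to the actual environment. The final vector depends linearly and
isometrically on the vector injected into $(E'F')^mR^m$. View the latter as a
Hilbert--Schmidt matrix, with operators on $R^m$ acting from the right. Put
$\tau=\gamma_{M_0}^{\otimes m}$ and $\gamma=\gamma_M^{\otimes m}$. The actual
vector is $\sqrt\tau$, and we have shown that $\sqrt\gamma$ produces weight at
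most $1$. An operator on $R^m$ can be absorbed into $J$, so $\sqrt\gamma Z$
produces weight at most $\|Z\|^2$.

For $\epsilon>0$, take the spectral projectors
\begin{equation*}
\Pi=\{\tau\le2^{-m(g(n_e)-\epsilon)}\},\quad
\Pi'=\{\gamma\ge2^{-m(g(n_e)+U+\epsilon)}\}.
\end{equation*}
In the state $\tau$, each of $-\log\tau$ and $-\log\gamma$ is a sum of $m$
i.i.d.\ variables, with means $g(n_e)$ and $g(n_e)+U$ respectively. By the law
of large numbers, $\Tr\tau\Pi$ and $\Tr\tau\Pi'$ tend to $1$. Hence
$\|\sqrt\tau-\Pi'\sqrt\tau\,\Pi\|_2\to0$. Moreover
$\Pi'\sqrt\tau\,\Pi=\sqrt\gamma Z$, where $Z=\gamma^{-1/2}\Pi'\sqrt\tau\,\Pi$
has $\|Z\|^2\le2^{m(U+2\epsilon)}$. Lemma~\ref{lem:key} gives
\begin{equation*}
\sqrt\Fid\le\sqrt{2^{m(U+2\epsilon)}/d}+o(1),
\end{equation*}
which proves the first assertion.

For Eq.~(\ref{closed}), take the unit vector
$p=(\sqrt\kappa,\sqrt{\eta(1-\kappa)})^T/\sqrt{\eta+\eta_E}$ and
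\begin{equation*}
M=\frac\lambda{1-\lambda}\,pp^T+(n_e-\bar n)(I-pp^T).
\end{equation*}
Since $Sp=(\sqrt{1-\lambda},0)^T$, the left side of Eq.~(\ref{adm}) is at least
$\diag(\lambda,1)$. This dominates $\bx\bx^T$ because
$\eta/\lambda+\eta_F=1$. Finally $p^TM_0p=\bar n$, so Eq.~(\ref{relent})
evaluates to the right side of Eq.~(\ref{closed}).
\end{IEEEproof}

Equation~(\ref{closed}) reduces to Eq.~(\ref{mainU}) at $n_e=0$ and to the
thermal PLOB expression~\cite{PLOB} at $\kappa=1$. Appendix~\ref{appA} shows
that the infimum of $U(M)$ over admissible $M$ is at most the numerical bound
of Ref.~\cite{Pan}. We do not claim this for the particular choice
in Eq.~(\ref{closed}).

\section{Comparison with Earlier Proofs}\label{comp}

The proof of Eq.~(\ref{mainU}) through Refs.~\cite{TSW,PLOB,WTB} simulates the
channel by teleportation and controls the simulation error as the squeezing
diverges. It then bounds the key by a relative entropy to a separable Gaussian
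state and evaluates that quantity in the limit.

Ortolano and Pirandola~\cite{OP} remove the teleportation. To bound a classical
secret key, their route needs four other ingredients:
\begin{itemize}
\item the conversion of a secret key into a private state, by Uhlmann's theorem
and a twisting unitary~\cite{HHHO};
\item the bound $1/d$ on the probability that a separable state passes the
privacy test~\cite{HHHO,WTB};
\item a second, noisier channel, with a proof that it breaks entanglement;
\item a hypothesis test between the two environments.
\end{itemize}
For pure loss, the displayed estimate in Lemma~\ref{lem:key} replaces the first
two, and Eq.~(\ref{expand}) replaces the last two. The constant
$1+\eta/\eta_E$ is the Jacobian of a rescaling of the complex plane. What we
contribute here is the proof: the inequality~(\ref{finite}) for $\kappa=1$ is
contained in Ref.~\cite[Cor.~6]{OP}. The two arguments are also related,
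since replacing $J_1$ by the identity in Eq.~(\ref{expand}) at $\kappa=1$ gives
a dilation of their entanglement-breaking channel.

For thermal noise, the idea of substituting the environment is theirs. We apply
it to a two-mode environment with one output on Alice's side, and again use
Lemma~\ref{lem:key} in place of private states.

Several other ideas are borrowed. Splitting off $F$ first and assigning it to
Alice comes from Refs.~\cite{TSW,Pan}. The Cauchy--Schwarz step over key values
is the counterpart of the one behind the privacy test bound~\cite{HHHO}.
Expanding a protocol in product vectors is familiar from quantum communication
complexity~\cite{Yao,Kremer}. A cost that multiplies with each channel use also
underlies the max-relative entropy bound of Ref.~\cite{CMH}. The protocols and
the coding theorem in Theorem~\ref{thm:rates} are those of Ref.~\cite{Pan}; we
have only shortened the entropy calculation.

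\section{Conclusions}\label{concl}

We have rederived the achievable rates and upper bounds of Ref.~\cite{Pan} for
an eavesdropper who collects a fixed fraction of the lost light and injects
vacuum or thermal noise. For pure loss, the upper bound comes from a single
expansion of the beam splitter in coherent states. We have not revisited the
numerical observations of that paper, such as the growth of the thermal rates
with $\mu$, or its comparison with decoy-state BB84. The gap between
Eqs.~(\ref{mainD})--(\ref{mainR}) and Eq.~(\ref{mainU}) for $\kappa<1$ is
unchanged.

\appendices

\section{Recovering the Numerical Thermal Bound}\label{appA}

Let $\rho_\mu$ be the state of $ABF$ for the TMSV input. Appendix~A of
Ref.~\cite{Pan} adjusts its $A$--$B$ covariance until the partial transpose on
$B$ is positive. When the resulting covariance matrices describe states
$\sigma_\mu$, the bound is $\sup_\mu D(\rho_\mu\|\sigma_\mu)$. The following
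statement covers that choice.

\begin{proposition}
Let $\sigma_\mu$ be centered Gaussian states of $ABF$ with positive partial
transpose on $B$. Suppose that their only normally ordered second moments are
the photon numbers and real values of $\langle\hat a\hat b\rangle$,
$\langle\hat a\hat f\rangle$, $\langle\hat b^\dagger\hat f\rangle$ and their
conjugates. Then
\begin{equation*}
\inf_{M\text{ admissible}}U(M)\le
\liminf_{\mu\to\infty}D(\rho_\mu\|\sigma_\mu).
\end{equation*}
\end{proposition}

\begin{IEEEproof}
Since $SS^T+\bx\bx^T=I$, the components of
\begin{align*}
\hat\xi&=S^{-1}\big[(\hat b,\hat f)^T-\bx\,\hat a^\dagger\big]\\
&=(\hat e',\hat f')^T+S^{-1}\bx\,(\hat a'-\hat a^\dagger)
\end{align*}
are two canonical modes of $ABF$. They generalize the noise mode of
Ref.~\cite[Eq.~(15)]{OP}. Their marginal in $\rho_\mu$ is $\gamma_{M'}$, where
\begin{equation*}
M'=M_0+(\sqrt{\mu+1}-\sqrt\mu)^2\,(S^{-1}\bx)(S^{-1}\bx)^T.
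\end{equation*}
Their marginal in $\sigma_\mu$ is $\gamma_M$ for some real $M\ge0$.

For $y\in\mathbb R^2$, put
$\hat o=y^TS\hat\xi=y_1\hat b+y_2\hat f-(y^T\bx)\hat a^\dagger$. In
$\sigma_\mu$,
\begin{equation*}
\langle\{\hat o,\hat o^\dagger\}\rangle
=2y^TSMS^Ty+y_1^2+y_2^2-(y^T\bx)^2.
\end{equation*}
Partial transposition exchanges $\hat b$ and $\hat b^\dagger$ in this
symmetrized moment. The uncertainty relation for the transposed state therefore
bounds it below by $y_1^2-y_2^2+(y^T\bx)^2$. This is Eq.~(\ref{adm}), so $M$ is
admissible. Data processing, Eq.~(\ref{relent}) and $M'\ge M_0$ now give
\begin{equation*}
D(\rho_\mu\|\sigma_\mu)\ge D(\gamma_{M'}\|\gamma_M)
\ge U(M)-[H(\gamma_{M'})-g(n_e)].
\end{equation*}
The bracket does not depend on $M$ and vanishes as $\mu\to\infty$.
\end{IEEEproof}

\section{The Hashing Inequality for Gaussian States}\label{appB}

In our applications, $X$ is a heterodyne outcome, the conditional states depend
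continuously on it, and both terms of Eq.~(\ref{hash}) are finite. Round $X$ to
a finite grid, and let the other party replace Fock states above a cutoff by
the vacuum. Rounding cannot increase $I(X;E)$. By lower semicontinuity of the
relative entropy and Fatou's lemma, the loss in
$I(X;B)=\int dx\,p(x)D(\rho_x^B\|\rho^B)$ is arbitrarily small for a
sufficiently large and fine grid and a sufficiently high cutoff.

It remains to make Eve's system finite. For each of the finitely many $x$,
choose a finite-rank operator $0\le\rho_x'\le\rho_x^E$ of trace $1-\epsilon$.
Give Eve $\tilde\rho_x=\rho_x'\oplus\epsilon|x\rangle\langle x|$. These states
lie in a common finite-dimensional space. She can recover $\rho_x^E$ from them
by replacing $|x\rangle\langle x|$ with $(\rho_x^E-\rho_x')/\epsilon$.

The second summand contributes $\epsilon H(X)$ to her Holevo information. The
first contributes at most the Holevo information of
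$\rho_x'\oplus(\rho_x^E-\rho_x')$. That state is $\rho_x^E$ with one classical
flag, so its information is at most $I(X;E)+h_2(\epsilon)$, where $h_2$ is the
binary entropy.

Apply the finite-dimensional theorem~\cite{DW} to
$\rho_x^B\otimes\tilde\rho_x$. Agreement of the keys depends only on the $XB$
marginal. Secrecy of the key computed from $X$ depends only on the marginal of
$X$ and Eve, and it survives her recovery map. Both therefore hold for the
actual state. Letting $\epsilon\to0$ gives every rate below Eq.~(\ref{hash}).

\end{document}
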